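# Dual convergence of safeguarded augmented Lagrangian methods: a classification of the safeguards

Claude

*Autonomous unpublished manuscript*

**Abstract.** De Marchi, Hoheisel, and Mehlitz proved that the multipliers of an elastically safeguarded augmented Lagrangian method converge on fully convex composite problems with a stationary minimizer. They left the case of rigid safeguards open. We classify all compact convex safeguards, rigid or elastic, in dimension at least two. Elastic neighborhoods of the origin always give a dual sequence of finite length. Rigid sets without boundary segments always give a convergent sequence, whose length may be infinite. Every other safeguard, including every rigid box, fails on some problem. Nevertheless, rigid boxes succeed on all definable problems and on all convex programs with Dini continuous derivatives, and the Dini condition is sharp. Convergence is obtained under a weaker, optimal condition on the tolerances, and it extends to a class of nonconvex problems.

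**Keywords** Convex composite optimization, Augmented Lagrangian method, Multiplier safeguarding, Alternating projections, Finite length

**MSC** 49M37, 65K05, 90C25, 90C46

## 1 Introduction

We study the composite problem

$$\operatorname*{minimize}_x\ \Phi(x):=f(x)+g(c(x)),\tag{P}$$

in which $f\colon\mathbb R^n\to\mathbb R$ and $c\colon\mathbb R^n\to\mathbb R^m$ are continuously differentiable and $g\colon\mathbb R^m\to\mathbb R\cup\{+\infty\}$ is proper, lower semicontinuous (lsc), and convex. Except in Section 4.2, the problem is *fully convex* in the sense of Assumption 2.4. We call (P) *regular* if some minimizer has a Lagrange multiplier, and we write $Y$ for the multiplier set.

The augmented Lagrangian method (ALM) is an inexact proximal point algorithm (PPA) for the dual problem. Rockafellar [18] used this fact to prove convergence of the multiplier estimates $y^k$ when the penalty parameters $\mu_k$ and the subproblem tolerances $\varepsilon_k$ satisfy

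$$\sum_k\sqrt{\varepsilon_k/\mu_k}<\infty.\tag{1.1}$$

Solvers intended for nonconvex problems project $y^k$ onto a fixed compact convex set $C$, usually a box, before using it [1, 14]. With such a *rigid* safeguard and $\mu_k\to0$, the accumulation points of $\{y^k\}$ are multipliers, see [15] and [10, Thm 5.3]. Whether the whole sequence converges when $Y\cap C=\emptyset$ is left open in [10, Rem. 5.4].

De Marchi, Hoheisel, and Mehlitz [10] avoid this difficulty through an *elastic* safeguard $\rho_kC$, which grows whenever $\mu_k$ is reduced. Their main result [10, Thm 6.2] asserts that $\{y^k\}$ then converges to a multiplier on every regular problem, provided (1.1) holds. The set $C$ is arbitrary in that statement, but the proof uses that $\rho_kC$ eventually contains each multiplier. This is true for the sets recommended in [10, Rem. 5.1], and we will see that some such hypothesis is needed. Subsequent work treats stationarity and complexity for elastic safeguards in nonconvex programming [5], and boundedness of the multipliers under an error bound [13]. We are not aware of an answer to the question on rigid safeguards.

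**Contributions** Our main result, Theorem 5.3, *determines exactly for which safeguards the conclusion of* [10, Thm 6.2] *holds*. It also determines when that conclusion can be strengthened to finite length, that is, to $\sum_k\|y^{k+1}-y^k\|<\infty$. Table 1.1 shows the outcome. A set is *rotund* if its boundary contains no nondegenerate segment.

| safeguard ($m\ge2$) | convergence on all regular problems | finite length on all regular problems |
|---|---|---|
| elastic, $0\in\operatorname{int}C$ | yes | yes |
| rigid with $C$ rotund, or $C=\{0\}$ | yes | no |
| any other | no | no |

*Table 1.1: Classification of the safeguards.*

Finite length holds under (1.1). Convergence requires only

$$\sum_k\varepsilon_k/\mu_k<\infty.\tag{1.2}$$

For elastic safeguards, neither condition can be weakened (Example 6.2). All negative entries in the table occur with exact subproblem solutions.

Second, we *identify problem classes on which elasticity is unnecessary*. A rigid safeguard works if it and the data are definable in an o-minimal structure. Every rigid safeguard works if $g$ is polyhedral and the derivatives of $f$ and $c$ are Dini continuous. For every concave modulus that is not Dini, a box fails on a convex program with two variables and a Slater point (Example 6.1). Thus the question in [10, Rem. 5.4] has a negative answer in general, and a positive one for all convex programs with $C^2$ data.

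Third, we *extend the dual convergence results to nonconvex problems* whose value function agrees with a convex function up to a quadratic error. Along the way we prove the asymptotic feasibility that is left open after [10, Thm 6.3].

**Roadmap** Section 2 collects tools, and Section 3 derives the basic estimates for the method. The positive results are proved in Section 4. Section 5 constructs the counterexamples and completes the classification. Examples and open questions follow in Sections 6 and 7.

## 2 Notation and preliminaries

### 2.1 Fundamentals

For a nonempty closed convex set $A$, we write $\Pi_A$, $\operatorname{dist}_A$, and $\iota_A$ for its projection, distance function, and indicator. The conjugate of $\psi$ is $\psi^*$. Proximal mappings, $\Pi_A$, and $I-\Pi_A$ are nonexpansive.

A nondecreasing function $\omega\ge0$ is *Dini* if $\int_0^1\omega(t)\,dt/t<\infty$. This is equivalent to summability of $\omega$ along one, and then every, geometric null sequence.

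The following fact is standard.

**Lemma 2.1.** *Let $a_k,b_k,e_k\ge0$ satisfy $a_{k+1}+b_k\le a_k+e_k$ for all large $k$, and let $\sum_ke_k<\infty$. Then $\{a_k\}$ converges and $\sum_kb_k<\infty$.*

We often combine it with the remark that $\{y^k\}$ converges once $\{\|y^k-w\|\}$ converges for some accumulation point $w$.

Let $A,B\subseteq\mathbb R^m$ be nonempty, closed, and convex, with one of them compact. Put $F(A,B):=\operatorname{argmin}_A\operatorname{dist}_B$. The *gap vector* $v:=\Pi_{A-B}(0)$ satisfies

$$F(A,B)=A\cap(B+v),\qquad\langle v,a-b\rangle\ge\|v\|^2\quad(a\in A,\ b\in B).\tag{2.1}$$

**Lemma 2.2.** *As $N\to\infty$, the distance from $(\Pi_A\Pi_B)^N(y)$ to $F(A,B)$ tends to zero, uniformly for $y$ in bounded sets.*

*Proof.* By the theorem of Cheney and Goldstein [7], each orbit converges to a point of $F(A,B)$. The distances in question are 1-Lipschitz in $y$, which gives uniformity. ∎

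*Definable* refers to a fixed o-minimal structure on the real field, such as the semialgebraic sets. We use three facts from [11]:

- A definable set-valued map with nonempty values has a definable selection.
- A definable function on $(0,a]$ is monotone near $0$.
- A semialgebraic function with $\xi(t)\to0$ as $t\downarrow0$ is $O(t^\alpha)$ for some $\alpha>0$.

### 2.2 On inexact PPA

Bounded exact PPA sequences have finite length [9]. We need a version that tolerates errors. The acute-cone argument below comes from the theory of self-contracted curves [9, 16]. We apply it to an exact sequence restarted at each iterate.

**Proposition 2.3.** *There is a constant $L_m$, depending only on $m$, with the following property. Let $\psi$ be proper, lsc, and convex on $\mathbb R^m$, let $\gamma_k>0$, and let $\{w^0,\dots,w^N\}$ have diameter $D$. Put $e_k:=\|w^{k+1}-\operatorname{prox}_{\gamma_k\psi}(w^k)\|$. Then*

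$$\sum_{k<N}\|w^{k+1}-w^k\|\le L_m\Big(D+\sum_{k<N}e_k\Big).$$

*Proof.* Let $\tau:=1/(2\sqrt{m+1})$, and fix a finite $\tau$-net $S$ of the unit sphere. Put $s_k:=\|\operatorname{prox}_{\gamma_k\psi}(w^k)-w^k\|$, and fix $k<N$ with $s_k>0$. Define $v^k:=w^k$ and $v^{j+1}:=\operatorname{prox}_{\gamma_j\psi}(v^j)$ for $k\le j<N$. Nonexpansiveness gives $\|v^j-w^j\|\le\sum_{l=k}^{j-1}e_l$.

For $k\le l<j$, we have $\psi(v^j)\le\psi(v^{l+1})$ and $v^l-v^{l+1}\in\gamma_l\partial\psi(v^{l+1})$. Hence $\langle v^l-v^{l+1},v^j-v^{l+1}\rangle\le0$, that is,

$$\|v^j-v^{l+1}\|^2+\|v^{l+1}-v^l\|^2\le\|v^j-v^l\|^2.$$

The vectors $a^j:=v^j-w^k$ therefore satisfy $\|a^j\|\ge s_k$ and $\|a^j-a^i\|\le\|a^j\|$ for $k<i\le j\le N$. In particular, $\langle a^i,a^j\rangle\ge0$.

Let $q$ be the least-norm point in the convex hull of the vectors $a^j/\|a^j\|$. By Carathéodory's theorem, $q$ is a convex combination of at most $m+1$ of them, so $\|q\|^2\ge1/(m+1)$. Moreover, $\langle q,a^j\rangle\ge\|q\|^2\|a^j\|$. Choose $d_k\in S$ within distance $\tau$ of $q/\|q\|$. Then $\langle d_k,a^j\rangle\ge\tau\|a^j\|\ge\tau s_k$, and so

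$$\tau s_k\le\langle d_k,w^j-w^k\rangle+\sum_{l=k}^{j-1}e_l\qquad(k<j\le N).$$

Take for $j$ the next index with $d_j=d_k$, or $N$ if there is none. For each $d\in S$, the inequalities with $d_k=d$ telescope to $\tau\sum_{d_k=d}s_k\le D+\sum_le_l$. Sum over $S$ and use $\|w^{k+1}-w^k\|\le s_k+e_k$. ∎

### 2.3 Lagrangian framework

Let $\operatorname{hzn}g:=\{v\mid g(z+v)\le g(z)\text{ for all }z\}$. Every subgradient of $g$ lies in the polar cone $K_g:=(\operatorname{hzn}g)^\circ$. The next assumption is the setting of [10] and is in force outside Section 4.2.

**Assumption 2.4.** The function $f$ is convex, and

$$c(\lambda x+(1-\lambda)x')-\lambda c(x)-(1-\lambda)c(x')\in\operatorname{hzn}g$$

for all $x,x'$ and $\lambda\in[0,1]$. Problem (P) has a minimizer, with finite value $\Phi^\star$.

The Lagrangian, the augmented Lagrangian, and the value function are

$$\begin{aligned}
\mathcal L(x,y)&:=f(x)+\langle y,c(x)\rangle-g^*(y),\\
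\mathcal L_\mu(x,y)&:=f(x)+\min_z\Big\{g(z)+\langle y,c(x)-z\rangle+\tfrac1{2\mu}\|c(x)-z\|^2\Big\},\\
\mathcal V(u)&:=\inf_x\{f(x)+g(c(x)-u)\}.
\end{aligned}$$

A *multiplier* at $\bar x$ is a vector $y\in\partial g(c(\bar x))$ with $\nabla f(\bar x)+c'(\bar x)^\top y=0$.

We take the following facts from [10, §3]. The function $\mathcal V$ is convex, and the dual gap

$$h(y):=\Phi^\star-\inf_x\mathcal L(x,y)=\Phi^\star+\mathcal V^*(-y)$$

is nonnegative, lsc, and convex. If (P) is regular, all minimizers have the same multiplier set

$$Y=\{y\mid h(y)=0\}=-\partial\mathcal V(0).$$

In that case $\mathcal V$ is proper, and it is lsc at $0$.

## 3 Safeguarded ALM as a dual splitting method

The following scheme is the elastic method [10, Alg. 6.1] with a wider range of parameters. The range used there is $\eta^2<\beta<\eta$.

**Algorithm 3.1** (Safeguarded ALM).

*Data:* $y^0\in\mathbb R^m$; $\mu_0>0$; a nonempty compact convex set $C$; $\theta\in(0,1)$; $0<\beta\le\eta<1$.

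Set $\kappa:=\eta/\beta$ and $\rho_0:=1$. For $k=0,1,2,\dots$:

1. Set $C_k:=\rho_kC$ and $\hat y^k:=\Pi_{C_k}(y^k)$.
2. Select $\varepsilon_k\ge0$ and find $x^k$ with $\mathcal L_{\mu_k}(x^k,\hat y^k)\le\inf\mathcal L_{\mu_k}(\cdot,\hat y^k)+\varepsilon_k$.
3. Set $z^k:=\operatorname{prox}_{\mu_kg}(c(x^k)+\mu_k\hat y^k)$, $u^k:=c(x^k)-z^k$, and $y^{k+1}:=\hat y^k+u^k/\mu_k$.
4. If $k=0$ or $\|u^k\|\le\theta\|u^{k-1}\|$, set $(\mu_{k+1},\rho_{k+1}):=(\mu_k,\rho_k)$. Otherwise set $(\mu_{k+1},\rho_{k+1}):=(\beta\mu_k,\kappa\rho_k)$.

The safeguard is *rigid* if $\eta=\beta$ and *elastic* if $\eta>\beta$. Iteration $k$ is on *level* $i$ if $\mu_k=\beta^i\mu_0$, in which case $\rho_k=\kappa^i$. We abbreviate

$$C_\infty:=\bigcup_{i\ge0}\kappa^iC,\qquad\bar C:=\operatorname{cl}C_\infty,\qquad\delta_k:=\varepsilon_k/\mu_k,\qquad\varphi_k:=f(x^k)+g(z^k).$$

With $q_k(u):=\langle\hat y^k,u\rangle+\|u\|^2/(2\mu_k)$, Steps 2 and 3 give

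$$\mathcal V(u^k)+q_k(u^k)\le\varphi_k+q_k(u^k)\le\inf(\mathcal V+q_k)+\varepsilon_k.\tag{3.1}$$

This inequality does not require Assumption 2.4. In the rest of this section, (P) is regular.

### 3.1 Dual updates as inexact alternating minimization

Define

$$p^k:=\operatorname{prox}_{h/\mu_k}(\hat y^k),\qquad G_k:=\frac{h}{\mu_k}+\frac12\operatorname{dist}^2_{C_k}.$$

The first estimate below is due to Rockafellar [18], see also [10, Thm 4.1]. The second is an inexact form of the five-point property of alternating minimization [8], see also [4]. For the classical ALM, bounds in which the error enters through $\delta_k$ rather than $\sqrt{\delta_k}$ appear, for example, in [19].

**Lemma 3.2.** *We have $\|y^{k+1}-p^k\|^2\le2\delta_k$ and, for all $w\in\mathbb R^m$,*

$$\tfrac12\|y^{k+1}-w\|^2+G_k(p^k)\le\tfrac12\|y^k-w\|^2+G_k(w)+\delta_k.\tag{3.2}$$

*Proof.* Fenchel's duality theorem [17, Thm 31.1] gives

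$$\inf(\mathcal V+q_k)=\Phi^\star-h(p^k)-\tfrac{\mu_k}2\|p^k-\hat y^k\|^2.$$

By the definitions of $h$ and $y^{k+1}$,

$$\mathcal V(u^k)\ge\Phi^\star-h(w)-\langle w,u^k\rangle,\qquad q_k(u^k)-\langle w,u^k\rangle=\tfrac{\mu_k}2\big(\|y^{k+1}-w\|^2-\|\hat y^k-w\|^2\big).$$

Insert these relations into (3.1) and divide by $\mu_k$:

$$\tfrac12\|y^{k+1}-w\|^2+\frac{h(p^k)}{\mu_k}+\tfrac12\|p^k-\hat y^k\|^2\le\frac{h(w)}{\mu_k}+\tfrac12\|w-\hat y^k\|^2+\delta_k.$$

The choice $w=p^k$ proves the first claim. For the second, note that $\|p^k-\hat y^k\|\ge\operatorname{dist}_{C_k}(p^k)$. With $\hat w:=\Pi_{C_k}(w)$, we also have

$$\|w-y^k\|^2+\|w-\hat w\|^2-\|w-\hat y^k\|^2=\|y^k-\hat y^k-w+\hat w\|^2-2\langle y^k-\hat y^k,\hat w-\hat y^k\rangle\ge0.\qquad∎$$

### 3.2 The two regimes of the penalty parameter

**Lemma 3.3.** *Let $\varepsilon_k\to0$ and $\mu_k\not\to0$. Then $\sum_k\|u^k\|<\infty$, the sequence $\{y^k\}$ has finite length, and its limit lies in $Y\cap C_\infty$.*

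*Proof.* For large $k$, both $\mu_k=\mu$ and $C_k$ are constant, and $\|u^k\|\le\theta\|u^{k-1}\|$. Thus $\ell_k:=\|y^{k+1}-\hat y^k\|=\|u^k\|/\mu_k$ is summable. Since $\hat y^{k-1}\in C_k$ for large $k$, we have $\|y^k-\hat y^k\|\le\ell_{k-1}$. Hence $\{y^k\}$ has finite length and shares its limit $\bar y\in C_\infty$ with $\{\hat y^k\}$.

As $\mathcal V$ is lsc at $0$, passing to the limit in (3.1) gives

$$\mathcal V(u)+\langle\bar y,u\rangle+\|u\|^2/(2\mu)\ge\Phi^\star\quad\text{for all }u.\tag{3.3}$$

By convexity, $-\bar y\in\partial\mathcal V(0)$. ∎

**Lemma 3.4.** *Let the safeguard be rigid, and let $\delta_k\to0$ and $\mu_k\to0$. Then $\{y^k\}$ and $\{p^k\}$ are bounded, $h(p^k)=O(\mu_k)$, and $y^{k+1}-\Pi_Y\Pi_C(y^k)\to0$. All accumulation points of $\{y^k\}$ lie in $F(Y,C)$.*

*Proof.* Comparing $p^k$ with $\Pi_Y(\hat y^k)$ in the proximal problem yields

$$h(p^k)/\mu_k+\tfrac12\|p^k-\hat y^k\|^2\le\tfrac12\operatorname{dist}_Y^2(\hat y^k).\tag{3.4}$$

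The right-hand side is bounded because $\hat y^k\in C$. Together with Lemma 3.2, this proves boundedness and $h(p^k)=O(\mu_k)$.

If $(\hat y^k,p^k)\to(w,p)$ along a subsequence, then (3.4) gives $h(p)=0$ and $\|p-w\|\le\operatorname{dist}_Y(w)$. Thus $p=\Pi_Y(w)$. It follows that $y^{k+1}-T(y^k)\to0$ for the nonexpansive map $T:=\Pi_Y\Pi_C$. Hence $y^{k+N}-T^N(y^k)\to0$ for each fixed $N$, and Lemma 2.2 completes the proof. ∎

## 4 Convergence analysis

### 4.1 The regular case

For $R\ge\operatorname{dist}_Y(0)$, define the dual error modulus

$$\zeta_R(t):=\sup\{\operatorname{dist}_Y(y)\mid\|y\|\le R,\ h(y)\le t\}.$$

**Theorem 4.1.** *Let (P) be regular, let (1.2) hold, and let $0\in C$ if the safeguard is elastic. Assume one of the following:*

*(a) $\emptyset\ne Y\cap\bar C\subseteq C_\infty$;*

*(b) the safeguard is rigid, and $F(Y,C)$ is a singleton;*

*(c) the safeguard is rigid, and $h$ and $C$ are definable;*

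*(d) the safeguard is rigid, and $\zeta_R$ is Dini for all large $R$.*

*Then $\{y^k\}$ converges to a point of $Y$. Moreover, $u^k\to0$, $\varphi_k\to\Phi^\star$, and every accumulation point of $\{x^k\}$ solves (P).*

Condition (a) holds if $Y\subseteq C_\infty$, which is the situation treated in the proof of [10, Thm 6.2]. For a rigid safeguard, (a) means $Y\cap C\neq\emptyset$. The function $h$ is definable whenever $f$, $g$, and $c$ are.

*Proof.* We first prove dual convergence. By Lemma 3.3, we may assume $\mu_k\to0$. By Lemma 3.2, $\{y^k\}$ and $\{p^k\}$ have the same set $\Omega$ of accumulation points.

▷ *Case (a).* Each $w\in Y\cap\bar C$ lies in $C_k$ for large $k$, so that $G_k(w)=0$. By (3.2) and Lemma 2.1, $\{\|y^k-w\|\}$ converges and $G_k(p^k)\to0$. Thus $\emptyset\ne\Omega\subseteq Y\cap\bar C$, and we may take $w\in\Omega$.

▷ *Case (b).* This follows from Lemma 3.4.

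▷ *Case (c).* By Lemma 3.4, $\{y^k\}$ is bounded and $\Omega\subseteq Y$. Write $G^\mu:=h/\mu+\frac12\operatorname{dist}_C^2$, so that $G_k=G^{\mu_k}$. These functions are lsc and coercive. Put $m_k:=\min G_k$.

Let $w\colon(0,\mu_0]\to\operatorname{dom}h$ be a bounded definable curve, and put $w^k:=w(\mu_k)$. The coordinates of $w$ are monotone near $0$. Hence the limit $w(0^+)$ exists and $\sum_k\|w^{k+1}-w^k\|<\infty$. By (3.2) and boundedness, there is a constant $A$ such that

$$\tfrac12\|y^{k+1}-w^{k+1}\|^2+\big(G_k(p^k)-m_k\big)\le\tfrac12\|y^k-w^k\|^2+\big(G_k(w^k)-m_k\big)+\delta_k+A\|w^{k+1}-w^k\|.\tag{4.1}$$

We use this inequality for two curves. First let $w(\mu)$ be a definable selection of $\operatorname{argmin}G^\mu$. It is bounded, because $\operatorname{dist}_C(w(\mu))\le\operatorname{dist}_C(\bar y)$ for any $\bar y\in Y$. Lemma 2.1 then gives

$$\sum_k\big(G_k(p^k)-m_k\big)<\infty.\tag{4.2}$$

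Next fix $r>0$. Cover $\Omega$ by finitely many open balls of radius $r$ with centers in $\Omega$, and let $Q$ be the union of their closures. The set $Q$ is compact and definable, and it contains $p^k$ for large $k$. Let $w(\mu)$ be a definable selection of $\operatorname{argmin}_QG^\mu$. Then $G_k(w^k)\le G_k(p^k)$ for large $k$, so the last three terms in (4.1) are summable by (4.2).

Consequently, $\{\|y^k-w(0^+)\|\}$ converges. Since $w(0^+)\in Q$ is within distance $r$ of a point of $\Omega$, the limit is at most $r$. Thus $\operatorname{diam}\Omega\le2r$. As $r$ is arbitrary, $\Omega$ is a singleton.

▷ *Case (d).* By (a), we may assume that the distance $\Delta$ between $Y$ and $C$ is positive. Lemma 3.4 gives

$$\|u^k\|/\mu_k=\operatorname{dist}_Y(\Pi_C(y^k))+o(1)\to\Delta.$$

For large $k$, the test in Step 4 therefore fails whenever $\mu_k=\mu_{k-1}$. So every sufficiently high level contains at most two iterations. Since $\{p^k\}$ is bounded and $h(p^k)=O(\mu_k)$, the Dini condition yields $\sum_k\operatorname{dist}_Y(p^k)<\infty$.

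For $w\in F(Y,C)$ we have $G_k(w)=\Delta^2/2$. On the other hand, $\operatorname{dist}_C\ge\Delta-\operatorname{dist}_Y$ implies

$$G_k(p^k)\ge\tfrac12\operatorname{dist}_C^2(p^k)\ge\tfrac12\Delta^2-\Delta\operatorname{dist}_Y(p^k).$$

By (3.2) and Lemma 2.1, $\{\|y^k-w\|\}$ converges. Lemma 3.4 allows us to take $w\in\Omega$.

▷ *Primal assertions.* The sequence $\{\hat y^k\}$ is bounded, since either $\hat y^k\in C$ or $\|\hat y^k\|\le\|y^k\|$. Hence $u^k=\mu_k(y^{k+1}-\hat y^k)\to0$ if $\mu_k\to0$. Otherwise, $u^k\to0$ by Lemma 3.3. For $\bar y\in Y$, (3.1) gives

$$\Phi^\star-\langle\bar y,u^k\rangle\le\mathcal V(u^k)\le\varphi_k\le\Phi^\star-\langle\hat y^k,u^k\rangle+\varepsilon_k,\tag{4.3}$$

so $\varphi_k\to\Phi^\star$. The last assertion follows from lower semicontinuity of $g$. ∎

For rigid safeguards, cases (a)–(c) use only that $\{\mu_k\}$ is a nonincreasing null sequence. They therefore apply to the other update rules in [10, Alg. 5.1] when $\mu_k\to0$. We now give conditions on the data which make the theorem applicable.

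**Corollary 4.2.** *Let (P) be regular, let the safeguard be rigid, and let (1.2) hold. For a minimizer $\bar x$, put*

$$\omega(t):=\max_{\|x-\bar x\|\le t}\max\{\|\nabla f(x)-\nabla f(\bar x)\|,\ \|c'(x)-c'(\bar x)\|\}.$$

*The conclusions of Theorem 4.1 hold in each of the following cases:*

*(i) $C$ is rotund, or $C=\{y\in K_g\mid\|y\|\le r\}$ for some $r\ge0$;*

*(ii) $g$ is polyhedral and $\omega$ is Dini;*

*(iii) $g$ is semialgebraic and $\omega(t)=O(t^\alpha)$ for some $\alpha>0$.*

*Proof.* (i) We may assume $Y\cap C=\emptyset$, so the gap vector $v$ is nonzero. By (2.1), $F(Y,C)-v$ is a convex set of maximizers of $\langle v,\cdot\rangle$ over $C$. It is a singleton if $C$ is rotund. For the second choice of $C$, we have $\operatorname{dist}_C(y)=\|y\|-r$ on $Y\subseteq K_g$, so $F(Y,C)$ consists of the least-norm multiplier. In both cases (b) holds.

(ii) and (iii) The set $Y$ is the common zero set of the nonnegative functions

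$$r_1(y):=g(c(\bar x))+g^*(y)-\langle y,c(\bar x)\rangle,\qquad r_2(y):=\|\nabla f(\bar x)+c'(\bar x)^\top y\|.$$

Let $\|y\|\le R$ and $h(y)\le s$, where $s\in(0,1]$. Evaluating $\mathcal L(\cdot,y)$ after a steepest descent step of length $t\ge0$ from $\bar x$ gives

$$r_1(y)+t\,r_2(y)\le s+(1+R)\,t\,\omega(t).$$

The choices $t=0$ and $t=\sqrt s$ show that

$$r_1(y)+r_2(y)\le2\sqrt s+(1+R)\,\omega(\sqrt s).$$

If $g$ is polyhedral, Hoffman's error bound for linear systems [12] gives $\operatorname{dist}_Y\le A(r_1+r_2)$ for some constant $A$. As $s\mapsto\omega(\sqrt s)$ is Dini, (d) holds.

If $g$ is semialgebraic, then so is

$$\xi(t):=\sup\{\operatorname{dist}_Y(y)\mid\|y\|\le R,\ r_1(y)+r_2(y)\le t\}.$$

By compactness and lower semicontinuity, $\xi(t)\to0$ as $t\downarrow0$. Hence $\xi$, and then $\zeta_R$, is bounded near $0$ by a multiple of a positive power. Again (d) holds. ∎

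Under the tolerances used in [10], elastic safeguards give more than convergence.

**Theorem 4.3.** *Let (P) be regular, let the safeguard be elastic with $C\supseteq\{y\in K_g\mid\|y\|\le r\}$ for some $r>0$, and let (1.1) hold. Then $\{y^k\}$ has finite length, its limit lies in $Y$, and*

$$\sum_k\frac{\|u^k\|+|\varphi_k-\Phi^\star|}{\mu_k}<\infty.$$

*Proof.* Since $Y\subseteq K_g\subseteq C_\infty$, Theorem 4.1(a) shows that $\{y^k\}$ converges to a point of $Y$. By (4.3), it remains to prove finite length and $\sum_k\|u^k\|/\mu_k<\infty$. Lemma 3.3 does this if $\mu_k\not\to0$.

Otherwise $\rho_k\to\infty$. The bounded sequence $y^{k+1}\in\partial g(z^k)$ lies in $K_g$, so $\hat y^k=y^k$ for large $k$. From then on, $u^k/\mu_k=y^{k+1}-y^k$, and Lemma 3.2 gives

$$\|y^{k+1}-\operatorname{prox}_{h/\mu_k}(y^k)\|\le\sqrt{2\delta_k}.$$

Proposition 2.3 and (1.1) conclude the proof. ∎

### 4.2 Irregular and nonconvex problems

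In this subsection we replace Assumption 2.4 by the requirement that (P) has a minimizer with finite value $\Phi^\star$. As in [10], we take $\eta^2<\beta$.

The next result gives $u^k\to0$ in the setting of [10, Thm 6.3], where no multiplier exists. Its proof is a standard quadratic penalty argument. See [2] for related results on the classical ALM.

**Proposition 4.4.** *If $\mathcal V$ is lsc at $0$ and $\varepsilon_k\to0$, then $\|u^k\|^2/\mu_k\to0$ and $\varphi_k\to\Phi^\star$.*

*Proof.* We claim that $u^k\to0$ and

$$\varphi_k+\|u^k\|^2/(4\mu_k)\le\Phi^\star+o(1).\tag{4.4}$$

If $\mu_k\not\to0$, then $u^k\to0$ by Step 4 and $\{\hat y^k\}$ is bounded, so (3.1) gives (4.4).

If $\mu_k\to0$, then $\mu_k\|\hat y^k\|^2\to0$ because $\eta^2<\beta$. Now (4.4) follows from (3.1) and

$$|\langle\hat y^k,u^k\rangle|\le\mu_k\|\hat y^k\|^2+\|u^k\|^2/(4\mu_k).$$

Moreover, (3.1) for $k=0$ shows that $\mathcal V\ge-A(1+\|\cdot\|^2)$ for some $A$. Since $\varphi_k\ge\mathcal V(u^k)$, (4.4) forces $u^k\to0$. This proves the claim.

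Lower semicontinuity now gives $\liminf_k\varphi_k\ge\Phi^\star$. Together with (4.4), this proves both assertions. ∎

**Theorem 4.5.** *Suppose that there are a proper convex function $\mathcal W$ with $\partial\mathcal W(0)\neq\emptyset$ and a constant $M\ge0$ such that*

$$\mathcal W(u)-M\|u\|^2\le\mathcal V(u)\le\mathcal W(u)+M\|u\|^2\quad\text{for all $u$ near }0.\tag{4.5}$$

*Put $h(y):=\Phi^\star+\mathcal W^*(-y)$ and $Y:=-\partial\mathcal W(0)$. Then every element of $Y$ is a multiplier at every minimizer of (P). With this meaning of $h$ and $Y$, Theorem 4.1 and the finite-length assertion of Theorem 4.3 remain valid.*

*Proof.* Let $y\in Y$, and let $\bar x$ be a minimizer. For $(x,z)$ near $(\bar x,c(\bar x))$,

$$f(x)+g(z)\ge\mathcal V(c(x)-z)\ge\Phi^\star-\langle y,c(x)-z\rangle-M\|c(x)-z\|^2.$$

Varying $x$ and $z$ separately shows that $y$ is a multiplier at $\bar x$. By (4.5), $\mathcal V$ is lsc at $0$, so Proposition 4.4 gives the primal assertions. Lemma 3.3 remains true, because (3.3) and (4.5) imply $-\bar y\in\partial\mathcal W(0)$. We may therefore assume $\mu_k\to0$.

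The vector $v^k:=\mu_k(p^k-\hat y^k)$ satisfies $-p^k\in\partial(\operatorname{cl}\mathcal W)(v^k)$ and $\nabla q_k(v^k)=p^k$. It thus minimizes $\operatorname{cl}\mathcal W+q_k$. By (3.4), $\|v^k\|=O(\mu_k\rho_k)\to0$. Apply (4.5) at $u^k$ and near $v^k$. For large $k$, (3.1) then yields

$$\mathcal W(u^k)+q_k(u^k)\le\inf(\mathcal W+q_k)+\varepsilon_k',\qquad\varepsilon_k':=\varepsilon_k+M\big(\|u^k\|^2+\|v^k\|^2\big).\tag{4.6}$$

The earlier arguments for $\{y^k\}$ use only an inequality of this form for large $k$, the update rules, and the inclusions $y^{k+1}\in K_g$ and $Y\subseteq K_g$. So it suffices to show that $\{\varepsilon_k'\}$ inherits (1.1) and (1.2) from $\{\varepsilon_k\}$.

Lemma 3.2, applied to (4.6), gives $\|u^k-v^k\|^2\le2\mu_k\varepsilon_k'$. Once $2M\mu_k\le1/9$, this implies

$$\|u^k\|\le2\|v^k\|+3\mu_k\sqrt{\delta_k},\qquad\|v^k\|\le2\|u^k\|+3\mu_k\sqrt{\delta_k}.$$

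By the first inequality, $t_k:=\|u^k\|/\sqrt{\mu_k}$ is $O((\eta/\sqrt\beta)^i)$ on level $i$. Within a level, $t_k\le\theta t_{k-1}$ holds except possibly at the first and last iteration. Thus $\sum_kt_k<\infty$. By the second inequality, $\sqrt{\varepsilon_k'/\mu_k}=O(\sqrt{\delta_k}+t_k)$. Both summability conditions are therefore inherited. ∎

The hypothesis holds, for example, if $\mathcal V$ is finite and weakly convex near $0$. This includes the problem of Kanzow and Steck [14], to minimize $x$ subject to $1-x^3\le0$, for which $\mathcal V(u)=(1-u)^{1/3}$. That problem is tested numerically in [10] but is not covered by the theory there. Note that Step 2 still asks for approximate *global* minimizers.

## 5 Classification of the safeguards

Lemma 3.4 shows that the rigid method asymptotically performs alternating projections between $C$ and $Y$. We now arrange that, for long stretches, it sees a slightly larger set $Y_j$ in place of $Y$. Building counterexamples from nested convex sets is an established technique, see [6] and the work of Torralba discussed there.

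**Proposition 5.1.** *Fix $C,\mu_0,\theta,\beta,\eta$, with $0\in C$ if $\eta>\beta$. Let $Y_1\supseteq Y_2\supseteq\cdots$ be nonempty compact convex sets whose intersection does not meet $\bar C$, and assume $F(Y_j,\bar C)=\{b^j\}$ for all $j$. Then there is a regular problem with $Y=\bigcap_jY_j$ and the following property. For $\varepsilon_k\equiv0$ and every $y^0$, there are indices $l_1<l_2<\cdots$ with $\|y^{l_j}-b^j\|\le3\cdot2^{-j}$.*

*Proof.* Put $Y:=\bigcap_jY_j$, $T_j:=\Pi_{Y_j}\Pi_{\bar C}$, and $B:=\{y\mid\operatorname{dist}_{Y_1}(y)\le1\}$. By Lemma 2.2, there is $n_j\ge1$ such that $\|T_j^{n_j}(y)-b^j\|\le2^{-j}$ on $B$. Let $\tau_j:=2^{-j}/n_j$.

▷ *The problem.* Start with $\lambda_1:=1$ and $i_0:=n_0:=0$. Given $\lambda_j$, choose $i_j>i_{j-1}+n_{j-1}+1$ so large that, for all $i\ge i_j$,

$$\mu_0\beta^i\operatorname{dist}_Y\le\lambda_j\ \text{ on }\kappa^iC,\qquad\|\Pi_{\kappa^iC}-\Pi_{\bar C}\|\le\tau_j\ \text{ on }B.\tag{5.1}$$

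The first condition can be met because $\beta\kappa=\eta<1$. The second can be met because the sets $\kappa^iC$ increase to $C_\infty$, so their projections converge to $\Pi_{\bar C}$ uniformly on bounded sets. Then set

$$\lambda_{j+1}:=\tfrac12\min\{\lambda_j,\ \tau_j\mu_0\beta^{i_j+n_j}\}.$$

The function $h:=\sum_j\lambda_j\operatorname{dist}_{Y_j}$ is finite and convex, with zero set $Y$. Take $f(x):=\|x\|^2$, $c:\equiv0$, and $g:=h^*$. This problem satisfies Assumption 2.4 with $\Phi^\star=0$. Its dual gap is $h$, and its multiplier set is $\partial g(0)=Y$.

▷ *The iterates.* We have $y^{k+1}=p^k$ by Lemma 3.2 and $\mu_k\to0$ by Lemma 3.3. Let $k_j$ be the first iteration on level $i_j$, and let $k_j\le k\le k_j+n_j$. The level of $k$ then lies in $[i_j,i_j+n_j]$.

Put $h_j:=\sum_{l\le j}\lambda_l\operatorname{dist}_{Y_l}$ and $w:=\Pi_{Y_j}(\hat y^k)$. The vector $\mu_k(\hat y^k-w)$ is normal to $Y_j$ at $w$, and its norm is at most $\lambda_j$ by (5.1). So it belongs to $\lambda_j\partial\operatorname{dist}_{Y_j}(w)$. As $w$ minimizes the other summands of $h_j$, we obtain $w=\operatorname{prox}_{h_j/\mu_k}(\hat y^k)$.

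The remainder $(h-h_j)/\mu_k$ is convex and Lipschitz with constant $2\lambda_{j+1}/\mu_k\le\tau_j$. By the sum rule, $y^{k+1}=\operatorname{prox}_{h_j/\mu_k}(\hat y^k-s)$ for some $s$ with $\|s\|\le\tau_j$. Hence

$$\|y^{k+1}-\Pi_{Y_j}(\hat y^k)\|\le\tau_j,$$

and in particular $y^{k+1}\in B$. Now (5.1) gives $\|y^{k+1}-T_j(y^k)\|\le2\tau_j$ for $k_j<k\le k_j+n_j$. For $l_j:=k_j+n_j+1$, nonexpansiveness of $T_j$ yields

$$\|y^{l_j}-b^j\|\le2n_j\tau_j+2^{-j}=3\cdot2^{-j}.$$

Finally, $l_j<k_{j+1}$ by the choice of $i_{j+1}$. ∎

**Corollary 5.2.** *Let $0\in C$ if $\eta>\beta$, and let $Y$ be a nonempty compact convex set disjoint from $\bar C$. There is a regular problem with multiplier set $Y$ such that, for $\varepsilon_k\equiv0$ and every $y^0$, each point of $F(Y,\bar C)$ is an accumulation point of $\{y^k\}$.*

*Proof.* Let $v\ne0$ be the gap vector. By (2.1), $\langle v,\cdot\rangle$ has a constant value $\alpha$ on $F(Y,\bar C)$. It is at least $\alpha$ on $Y$ and at most $\alpha-\|v\|^2$ on $\bar C$. Hence

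$$\operatorname{dist}_{\bar C}(y)\ge\big(\langle v,y\rangle-\alpha+\|v\|^2\big)/\|v\|\quad\text{for all }y.\tag{5.2}$$

Choose $\{a^j\}\subseteq F(Y,\bar C)$ accumulating at every point of this set, and put

$$b^j:=a^j-\frac v{j+1},\qquad Y_j:=\operatorname{conv}\big(Y\cup\{b^i\mid i\ge j\}\big).$$

These sets are compact and decrease to $Y$. The point $b^j$ is the unique minimizer of $\langle v,\cdot\rangle$ on $Y_j$. It gives equality in (5.2), since $a^j-v\in\bar C$. Thus $F(Y_j,\bar C)=\{b^j\}$, and Proposition 5.1 applies. ∎

In particular, a rigid safeguard gives convergence on all problems with a prescribed compact multiplier set *if and only if* condition (a) or (b) of Theorem 4.1 holds. We can now prove the main result.

**Theorem 5.3.** *Let $m\ge2$, and fix $C,\mu_0,\theta,\beta,\eta$ in Algorithm 3.1.*

*(I) Suppose that $\eta>\beta$ and $0\in\operatorname{int}C$. On every regular problem, $\{y^k\}$ converges to a multiplier under (1.2) and has finite length under (1.1).*

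*(II) Suppose that $\eta=\beta$ and $C$ is rotund, or that $C=\{0\}$. On every regular problem, $\{y^k\}$ converges to a multiplier under (1.2). On some regular problem it has infinite length.*

*(III) In all remaining cases, there is a regular problem on which $\{y^k\}$ does not converge.*

*The counterexamples in (II) and (III) work with $\varepsilon_k\equiv0$ and for every $y^0$.*

*Proof.* Part (I) follows from Theorems 4.1(a) and 4.3.

▷ *Part (II).* If $C=\{0\}$, the iterates do not depend on $\eta$. So we may assume $\eta=\beta$, and convergence follows from Corollary 4.2(i).

Choose $b$ with $\operatorname{dist}_C(b)=9$, and write $b-\Pi_C(b)=9v$. Let $e$ be a unit vector orthogonal to $v$. Define

$$b^j:=b-\frac vj+\frac{(-1)^je}j,\qquad b^\infty:=b,\qquad Y_j:=\operatorname{conv}\{b^i\mid j\le i\le\infty\}.$$

The compact sets $Y_j$ decrease to $\{b\}$. The gradient $I-\Pi_C$ of the convex function $\frac12\operatorname{dist}_C^2$ is nonexpansive. For $j<i\le\infty$, it follows that

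$$\langle b^j-\Pi_C(b^j),\,b^i-b^j\rangle\ge9\Big(\frac1j-\frac1i\Big)-\frac{\sqrt2}j\cdot\frac{2\sqrt2}j\ge\frac9{2j^2}-\frac4{j^2}>0.$$

Hence $F(Y_j,C)=\{b^j\}$. Since $\|b^{j+1}-b^j\|\ge1/j$, Proposition 5.1 yields a dual sequence of infinite length.

▷ *Part (III), rigid safeguards.* The boundary of $C$ contains a nondegenerate segment $S$. A nonzero normal $v$ to $C$ at the midpoint of $S$ is normal at every point of $S$. Thus $Y:=S+v$ is disjoint from $C$ and satisfies $F(Y,C)=Y$. Apply Corollary 5.2.

▷ *Part (III), elastic safeguards.* Here $0\notin\operatorname{int}C$ and $C\ne\{0\}$. The cone $K:=\operatorname{cl}(\mathbb R_+C)$ is therefore neither $\mathbb R^m$ nor $\{0\}$. Since $\mathbb R^m\setminus\{0\}$ is connected, $K$ has a boundary point $w\ne0$. Let $v$ be a unit normal to $K$ at $w$. Then $\langle v,w\rangle=0$, and $\langle v,\cdot\rangle\le0$ on $K$.

If $0\in C$, then $\bar C=K$. The segment $Y:=[0,w]+v$ is disjoint from $K$ and satisfies $F(Y,K)=Y$. Apply Corollary 5.2.

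If $0\notin C$, take $n=1$, $f(x):=-x$, $c(x):=xv$, and $g:=\iota_{\{0\}}$. Then $Y=\{y\mid\langle v,y\rangle=1\}$ does not meet $K$, so $\rho_k\to\infty$ by Lemma 3.3. Suppose that $\{y^k\}$ is bounded. Then

$$\hat y^k/\rho_k=\Pi_C(y^k/\rho_k)\to w^0:=\Pi_C(0)\ne0.$$

As $y^{k+1}-\hat y^k\in\mathbb Rv$, we get $w^0\in\mathbb Rv$, and so $\langle w^0,w\rangle=0$. On the other hand, $\mathbb R_+C$ is closed in this case, so $w$ is a positive multiple of a point of $C$. Since $\langle w^0,\cdot\rangle\ge\|w^0\|^2$ on $C$, this gives $\langle w^0,w\rangle>0$, a contradiction. ∎

## 6 Illustrative examples

The problems in Proposition 5.1 place all their complexity in $g$. Our first example shows that a box can also fail on an ordinary convex program, and that the Dini condition in Corollary 4.2(ii) is sharp.

**Example 6.1** (Failure of a rigid box). Let $\omega\colon[0,\infty)\to[0,\infty)$ be continuous, concave, nondecreasing, and not Dini, with $\omega(0)=0$. Replacing it by $\min\{\omega,1/2\}$, we may assume $\omega\le1/2$. Fix $\mu_0$, $\theta$, and $\eta=\beta$.

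*The problem.* Since $\sum_i\omega(\mu_0\beta^i)=\infty$, we can choose $b_1>a_1>b_2>a_2>\cdots>0$ such that

$$\sum_{i:\ 16a_j\le\mu_0\beta^i\le b_j}\omega(\mu_0\beta^i)\ge96,\qquad\omega(b_{j+1})\le\tfrac12\omega(a_j).\tag{6.1}$$

Define $\phi(0):=0$ and $\phi(s):=(-1)^js/3$ on $[\omega(a_j),\omega(b_j)]$. Extend $\phi$ affinely across the gaps and as a constant beyond $\omega(b_1)$. Then $|\phi(s)|\le s/3$, and $\phi$ is 1-Lipschitz by (6.1). The functions

$$\psi_\pm(t):=\frac12\int_0^{\max\{t,0\}}\big(\omega(s)\pm\phi(\omega(s))\big)\,ds$$

are therefore convex and continuously differentiable. Their derivatives take values in $[0,1/2]$ and have modulus of continuity $\omega$. Consider

$$\operatorname*{minimize}_{x\in\mathbb R^2}\ x_2-2x_1\quad\text{subject to}\quad x_1\le0,\quad\psi_+(x_1)-x_2\le0,\quad\psi_-(x_1)-x_2\le0.$$

The point $(-1,1)$ is strictly feasible, and the origin is the unique minimizer. The multiplier set is $Y=\{y\ge0\mid y_1=2,\ y_2+y_3=1\}$.

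*The iterates.* Take $C:=[0,1]^3$, $y^0:=(1,\frac12,\frac12)$, and $\varepsilon_k\equiv0$. The subproblems are coercive, hence solvable. By Lemma 3.3, $\mu_k\to0$. The update reads $y^{k+1}=\max\{0,\hat y^k+c(x^k)/\mu_k\}$, and stationarity of $x^k$ means

$$y_2^{k+1}+y_3^{k+1}=1,\qquad y_1^{k+1}=2-y_2^{k+1}\psi_+'(x_1^k)-y_3^{k+1}\psi_-'(x_1^k)\in[\tfrac32,2].$$

Hence $\hat y^k=(1,y_2^k,y_3^k)$ and $x_1^k\in[\mu_k/2,\mu_k]$ for all $k$. With $\sigma_k:=y_2^k-y_3^k$ and $\chi:=\psi_+-\psi_-$, we obtain

$$\sigma_{k+1}=\Pi_{[-1,1]}\big(\sigma_k+\chi(x_1^k)/\mu_k\big).$$

For $t\in[8a_j,b_j]$, concavity of $\omega$ gives

$$(-1)^j\chi(t)\ge\frac13\Big(\int_0^t\omega-2\int_0^{a_j}\omega\Big)\ge\frac13\Big(\frac t2-2a_j\Big)\omega(t)\ge\frac{t\,\omega(t)}{12}.$$

So $(-1)^j\chi(x_1^k)/\mu_k\ge\omega(\mu_k)/48$ throughout the consecutive iterations with $16a_j\le\mu_k\le b_j$. By (6.1), these increments add up to at least $2$. Thus $\sigma_k$ reaches $(-1)^j$ for every $j$, and $\{y^k\}$ accumulates at both $(2,1,0)$ and $(2,0,1)$.

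On the same problem, the dual sequence converges if the box is made elastic (Theorem 4.1(a)) or is replaced by a ball (Corollary 4.2(i)).

**Example 6.2** (Optimality of the tolerances). Let $m=n=1$, $C=[-1,1]$, $\eta>\beta$, $y^0=0$, and $f=0$. Prescribe any sequence $\delta_k\ge0$, and use $\varepsilon_k=\delta_k\mu_k$.

First take $c(x)=x^2$ and $g=\iota_{\mathbb R_-}$, so that $Y=\mathbb R_+$. For $\hat y^k\ge0$, the suboptimality of $x^k$ equals $\frac{\mu_k}2\big((y^{k+1})^2-(\hat y^k)^2\big)$. We may therefore choose $x^k$ so that

$$(y^{k+1})^2=(\hat y^k)^2+2\delta_k.$$

Suppose that $\{y^k\}$ is bounded. If $\mu_k\not\to0$, then $\sum_k|y^{k+1}-\hat y^k|<\infty$ by Step 4. If $\mu_k\to0$, then $\hat y^k=y^k$ for large $k$. Either way, $\sum_k\delta_k<\infty$. So $\{y^k\}$ is unbounded whenever (1.2) fails.

Next take $c(x)=x$ and $g=\iota_{\{0\}}$. The suboptimality is now $\frac{\mu_k}2(y^{k+1})^2$, so $y^{k+1}=(-1)^k\sqrt{2\delta_k}$ is admissible. This sequence has infinite length whenever (1.1) fails.

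## 7 Final remarks and open questions

The shape of a safeguard and its growth play different roles. Rotundity alone ensures convergence of the multipliers, even if the safeguard is too small. Finite length on all problems requires growth. Rigid boxes give neither guarantee, but they cannot prevent convergence on definable problems or on convex programs with Hölder continuous derivatives.

Several questions remain. Our arguments use finite dimension, and we do not know the corresponding classification for strong convergence in Hilbert spaces. The classification ranges over all $g$, and a version for a fixed cone $K_g$ would admit more safeguards, as Corollary 4.2(i) and Theorem 4.3 show. Finally, it is open whether Theorem 4.5 has a counterpart in which the subproblems are solved only to approximate stationarity.

## References

[1] R. Andreani, E. G. Birgin, J. M. Martínez, M. L. Schuverdt. On augmented Lagrangian methods with general lower-level constraints. *SIAM J. Optim.* 18, 2008.

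[2] R. Andrews, J. Carpentier, A. Taylor. Augmented Lagrangian methods for infeasible convex optimization problems and diverging proximal-point algorithms. arXiv:2506.22428, 2025.

[3] Reserved.

[4] S. Banert. Backward–backward splitting in Hadamard spaces. *J. Math. Anal. Appl.* 414, 2014.

[5] E. G. Birgin, A. De Marchi, P. Mehlitz. Elastically safeguarded augmented Lagrangian methods. arXiv:2607.02697, 2026.

[6] J. Bolte, E. Pauwels. Curiosities and counterexamples in smooth convex optimization. *Math. Program.* 195, 2022.

[7] W. Cheney, A. A. Goldstein. Proximity maps for convex sets. *Proc. Amer. Math. Soc.* 10, 1959.

[8] I. Csiszár, G. Tusnády. Information geometry and alternating minimization procedures. *Statist. Decisions*, Suppl. 1, 1984.

[9] A. Daniilidis, G. David, E. Durand-Cartagena, A. Lemenant. Rectifiability of self-contracted curves in the Euclidean space and applications. *J. Geom. Anal.* 25, 2015.

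[10] A. De Marchi, T. Hoheisel, P. Mehlitz. Augmented Lagrangian methods for fully convex composite optimization. arXiv:2511.07117, 2025.

[11] L. van den Dries, C. Miller. Geometric categories and o-minimal structures. *Duke Math. J.* 84, 1996.

[12] A. J. Hoffman. On approximate solutions of systems of linear inequalities. *J. Res. Nat. Bur. Standards* 49, 1952.

[13] C. Kanzow, J. Krüger. Convergence of the safeguarded augmented Lagrangian method under the Polyak–Łojasiewicz constraint qualification for constrained composite optimization. arXiv:2606.25567, 2026.

[14] C. Kanzow, D. Steck. An example comparing the standard and safeguarded augmented Lagrangian methods. *Oper. Res. Lett.* 45, 2017.

[15] C. Kanzow, D. Steck. A generalized proximal-point method for convex optimization problems in Hilbert spaces. *Optimization* 66, 2017.

[16] P. Manselli, C. Pucci. Maximum length of steepest descent curves for quasi-convex functions. *Geom. Dedicata* 38, 1991.

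[17] R. T. Rockafellar. *Convex Analysis*. Princeton University Press, 1970.

[18] R. T. Rockafellar. Augmented Lagrangians and applications of the proximal point algorithm in convex programming. *Math. Oper. Res.* 1, 1976.

[19] Y. Xu. Iteration complexity of inexact augmented Lagrangian methods for constrained convex programming. *Math. Program.* 185, 2021.

*Attribution note.* The comparison of the iterates with a finite-length curve of minimizers, used for the first curve in the proof of Theorem 4.1(c), goes back to H. Attouch and R. Cominetti, A dynamical approach to convex minimization coupling approximation with the steepest descent method, *J. Differential Equations* 128, 1996.
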